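\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pest}{\Pi^{\mathrm{estimate}}}
\newcommand{\Pdiag}{\Pi^{\mathrm{diag}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
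\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Breaking the Curse of Multiagents with Scalar Concentration:\\ A Short Analysis of Policy Replay in Independent Linear Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of \citet{cui2023}: their algorithm PReFI learns an $(\epsilon+4\nu)$-approximate Markov coarse correlated equilibrium (CCE) of a $\nu$-misspecified independent linear Markov game. The algorithm is unchanged except for the values of its inputs, and the no-regret oracle remains arbitrary. The original proof imports an excess risk bound for constrained least squares, a matrix concentration inequality and an empirical Bernstein inequality. Ours uses only the scalar Bernstein inequality, which we also prove. It rests on three observations: (1) with a larger regularizer, entrywise bounds on one matrix control both the covariance and the regression error; (2) one telescoping inequality gives all the value bounds; (3) one potential sum gives both termination and accuracy. The same proof covers Markov correlated equilibria (CE), and it improves the dependence on the number of players from $m^4$ to $m^3$. We also settle an ambiguity in the hypothesis. The policies to be estimated must be indexed separately at each step, since an example shows that the theorem is false with a common index.
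\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), the number of joint actions grows exponentially with the number of players. For tabular Markov games, equilibria can be learned without paying this price \citep{jin2021,daskalakis2023}. \citet{cui2023} showed that this remains possible in a large state space, provided that each player has a linear model of its own marginal action values. Their algorithm PReFI needs a number of samples that is independent of the number of states and logarithmic in the number of actions. It also tolerates a model error $\nu$ that is unknown to it and is small only on average along trajectories.

The proof is long. The guarantees for CCE and CE take twenty lemmas, four of which are quoted from other papers. One of these four, a bound for misspecified constrained least squares \citep{zanette2022}, depends in turn on a theorem about exp-concave risk minimization \citep{mehta2017}. Other analyses of independent linear models obtain better rates in $\epsilon$, but under different assumptions and with further machinery. We therefore ask:
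\begin{center}
\emph{Does the guarantee for PReFI, including its tolerance of misspecification,\\ have a short proof from first principles?}
\end{center}
We show that it does. The whole proof consists of the five lemmas in Appendices~\ref{apx:proof} and~\ref{apx:tools}.

\subsection{Main Contributions and Technical Novelties}

\paragraph{1. A self-contained proof with a smaller sample complexity.}
We prove Theorems 1 and 2 of \citet{cui2023} together, and save a factor of $m$ in both (Table~\ref{tab}). Three ideas shorten the argument.
\begin{itemize}
\item \textbf{One matrix for covariance and regression.} With $d$ features and parameters of norm at most $W$, the original confidence radius is already $\widetilde O(W\sqrt d)$. A regularizer $\lambda$ adds only $O(W\sqrt\lambda)$ to it, so $\lambda$ can be raised from $\widetilde O(1)$ to $\widetilde O(d)$ for free. After this change, it suffices to bound the entries of a single matrix of moment errors one at a time. Covariance concentration is then immediate, and the regression bound follows by adding two first-order optimality conditions. No covering argument, excess risk theorem or matrix tail inequality is needed.
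\item \textbf{One inequality for all value bounds.} A learned policy picks one no-regret iterate at random at each step. Conditioning on these choices turns the misspecification hypothesis into a single inequality, valid for every deviation. Optimism, pessimism and the bound on their difference all follow by substitution, for CCE and CE alike.
\item \textbf{One sum for termination and accuracy.} The larger regularizer also lets us set the switching threshold to $1$. A single log-determinant sum over all players and steps then bounds the number of episodes, and shows that some episode has small bonuses. We never sum equilibrium gaps over episodes.
\end{itemize}

\paragraph{2. The precise form of the hypothesis.}
The original theorem assumes misspecification $\nu$ for the iterates $\{\pi^{k,t}\}$. The index $t$ restarts at each step of the game, so this set of policies can be read in two ways. We let $t$ vary with the step. Proposition~\ref{prop:diag} shows that the theorem is false if one $t$ is used for all steps. The distinction affects none of the examples in the original paper.

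\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Analysis & Access & Model error & Sample complexity\\
\midrule
\citet{wang2023} & online & none & $m^2H^6d^4A_{\max}^5\epsilon^{-2}$\\
\citet{dai2024} & online & none & $m^4H^6d^5\log(S)\epsilon^{-2}$\\
\citet{fan2024} & local simulator & pointwise & $m^2H^6d^3\min\{\log(S)/d,A_{\max}\}\epsilon^{-2}$\\
\citet{cui2023} & online & on average & $m^4H^{10}d^4\epsilon^{-4}$\\
Theorem~\ref{thm:cce} & online & on average & $m^3H^{10}d^4\epsilon^{-4}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for Markov CCE with independent linear function approximation, for $m$ players, horizon $H$, $d$ features, $S$ states and at most $A_{\max}$ actions per player. Logarithmic factors other than $\log S$ are dropped. Only the last two rows concern the same algorithm.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Independent function approximation.}
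This model was introduced concurrently by \citet{cui2023} and \citet{wang2023}. The latter reach the rate $\epsilon^{-2}$ with a particular no-regret algorithm, at the cost of a polynomial in the number of actions. \citet{dai2024} remove that cost using techniques from adversarial linear MDPs, and \citet{fan2024} remove it using a local simulator. \citet{gai2026} treat robust games. These results do not cover the average model error of Definition~\ref{def:miss}. As far as we know, the original proof is the only earlier proof of the theorem considered here.

\paragraph{Policy replay.}
Policy covers were used for exploration by \citet{agarwal2020}. The lazy update rule and the single-agent form of Definition~\ref{def:miss} come from \citet{zanette2022}, and policy certificates come from \citet{dann2019}. Telescoping Bellman errors \citep{jiang2017} and the log-determinant potential \citep{abbasi2011} are standard tools.

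\paragraph{Regularized least squares.}
The idea of multiplying a covariance error on one side by $\Sigma^{-1/2}$ and bounding its Hilbert--Schmidt norm is borrowed from kernel ridge regression \citep{caponnetto2007,lin2017}. We append the response to the feature vector and apply this idea to the constrained, misspecified regressions in PReFI.

\paragraph{Comparison with \citet{cui2023}.}
The model, the algorithm and the general plan of combining confidence bounds with a potential are theirs. Their inputs are chosen as part of the proof, and so are ours; the main differences are in $\lambda$ and $T_{\mathrm{Trig}}$. We dispense with the three lemmas they take from \citet{zanette2022} and with the inequality of \citet{maurer2009}. We save the factor $m$ by summing over players before taking a square root.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The map $\proj_h$ clips a number to $[0,H+1-h]$.

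\section{Preliminaries}

A Markov game has $m$ players, a horizon $H$, a finite state space $\cS$, and action sets $\cA_i$ of size at most $A_{\max}$, where $A_{\max}\ge2$. Play begins in a fixed state $s_1$. At step $h$ the players choose $\ba_h=(a_{h,1},\dots,a_{h,m})$. Rewards $r_{h,i}\in[0,1]$ and the next state $s_{h+1}$ are then drawn from an unknown law that depends on $(h,s_h,\ba_h)$. Sample complexity counts trajectories started from $s_1$.

\paragraph{Policy and value function.}
A policy $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ on joint actions for each $(h,s)$. Its marginals for player $i$ and for the remaining players are $\pi_{h,i}$ and $\pi_{h,-i}$. It is a product policy if the players randomize independently. Its value to player $i$ is $V_i^\pi=\E_\pi\sum_{h=1}^Hr_{h,i}$.

\paragraph{Strategy modification.}
A modification $\psi$ for player $i$ consists of maps $\psi_h(s,\cdot):\cA_i\to\cA_i$. The policy $\psi\diamond\pi$ draws a joint action from $\pi_h(\cdot\mid s)$ and replaces $a_i$ by $\psi_h(s,a_i)$. We write $\id$ for the identity modification. When the goal is a CE, every $\psi$ is called \emph{admissible}. When the goal is a CCE, $\psi$ is admissible if every map $\psi_h(s,\cdot)$ is constant.

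\begin{definition}[Markov CCE and CE]
A policy $\pi$ is an $\epsilon$-approximate Markov CCE, respectively CE, if
\[
\Gap(\pi):=\max_{i\in[m]}\ \max_{\psi\text{ admissible for }i}\big(V_i^{\psi\diamond\pi}-V_i^\pi\big)\le\epsilon .
\]
\end{definition}
For CCE this is the usual best-response gap, because against $\pi_{-i}$ player $i$ faces an MDP, which has a deterministic Markov optimal policy.

\section{MARL with Independent Linear Function Approximation}

Player $i$ knows a feature map $\phi_i:\cS\times\cA_i\to\R^{d_i}$ with $\|\phi_i\|\le1$. Put $d=\max_id_i$ and $W=H\sqrt d$. Let $\cV$ be the set of sequences $V=(V_1,\dots,V_{H+1})$ with $V_h:\cS\to[0,H+1-h]$. For $V\in\cV$, a product policy $\pi$ and a policy $\bar\pi$, define
\begin{align*}
Q_{h,i}^{\pi_{-i},V}(s,a)&=\E\big[r_{h,i}+V_{h+1}(s_{h+1})\ \big|\ s_h=s,\ a_{h,i}=a,\ a_{h,-i}\sim\pi_{h,-i}(\cdot\mid s)\big],\\
\theta_{h,i}^{\bar\pi,\pi_{-i},V}&\in\argmin_{\|\theta\|\le W}\ \E_{\bar\pi}\Big(\ip{\phi_i(s_h,a_{h,i}),\theta}-Q_{h,i}^{\pi_{-i},V}(s_h,a_{h,i})\Big)^2 .
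\end{align*}
If there are several minimizers, one is selected. Our theorems hold for every such selection.

\begin{definition}[\citealp{cui2023}]\label{def:miss}
The game is $\nu$-misspecified with a set $\Pi$ of product policies if, for all $i\in[m]$, $\pi\in\Pi$, $V\in\cV$, all rollout policies $\bar\pi$ and all target policies $\widetilde\pi$,
\[
\bigg|\,\E_{\widetilde\pi}\sum_{h=1}^H\Big(\proj_h\ip{\phi_i(s_h,a_{h,i}),\theta_{h,i}^{\bar\pi,\pi_{-i},V}}-Q_{h,i}^{\pi_{-i},V}(s_h,a_{h,i})\Big)\bigg|\le\nu .
\]
\end{definition}

\section{Algorithm and Analysis for Linear Markov Games}

\subsection{Algorithm}

\paragraph{No-regret subroutine.}
An oracle for player $i$ outputs distributions $p_1,\dots,p_T$ on $\cA_i$, with $p_1$ uniform. After outputting $p_t$ it sees a loss vector $\ell_t\in[0,1]^{\cA_i}$. Its regret against a map $\psi:\cA_i\to\cA_i$ is $\sum_{t,a}p_t(a)\big(\ell_t(a)-\ell_t(\psi(a))\big)$.

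\begin{assumption}[External regret]\label{asp:ext}
For all losses, the regret against every constant map is at most $\Reg(T)=O(\sqrt{T\log A_{\max}})$.
\end{assumption}

\begin{assumption}[Swap regret]\label{asp:swap}
For all losses, the regret against every map is at most $\Reg(T)=O(\sqrt{TA_{\max}\log A_{\max}})$.
\end{assumption}

Hedge \citep{freund1997} satisfies the first assumption, and the algorithm of \citet{blum2007} satisfies the second. We write $\rho=H\,\Reg(T)/T$.

Algorithm~\ref{algo} restates PReFI. Episode $k$ builds a policy $\pi^k$ backwards in $h$, using fresh data from earlier policies. It then runs $\pi^k$ until enough new information has been seen. The number $n^k$ of these runs is the weight of $\pi^k$ in later episodes.

\begin{algorithm}[t]
\caption{PReFI \citep{cui2023}}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $\lambda,\beta,T_{\mathrm{Trig}},K_{\max},T,N$.
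\For{$k=1,\dots,K_{\max}$}
\State Let $N^k=\sum_{l<k}n^l$, and $\oV^k_{H+1,i}=\uV^k_{H+1,i}=0$ for all $i$.
\For{$h=H,\dots,1$}
\State Start a new oracle for every $(i,s)$. Its $t$-th output is $\pi^{k,t}_{h,i}(\cdot\mid s)$, and $\pi_h^{k,t}=\prod_i\pi_{h,i}^{k,t}$.
\For{$t=1,\dots,T$ and, for each $t$, all $i\in[m]$}
\State Draw $N^k$ independent samples $(s,a,r,s')=(s_h,a_{h,i},r_{h,i},s_{h+1})$. For each one, pick $l<k$ with probability $n^l/N^k$, follow $\pi^l$ before step $h$, and play $\pi^l_{h,i}\times\pi^{k,t}_{h,-i}$ at step $h$.
\State Let $\Sigma^{k,t}_{h,i}=\lambda I+\sum\phi_i(s,a)\phi_i(s,a)^\top$, summing over these samples.
\State Let $\overline\theta^{k,t}_{h,i}$ minimize $\sum\big(\ip{\phi_i(s,a),\theta}-r-\oV^k_{h+1,i}(s')\big)^2$ over $\|\theta\|\le W$. Define $\underline\theta^{k,t}_{h,i}$ in the same way from $\uV^k_{h+1,i}$.
\State $\oQ^{k,t}_{h,i}=\proj_h\big(\ip{\phi_i,\overline\theta^{k,t}_{h,i}}+\beta\|\phi_i\|_{[\Sigma^{k,t}_{h,i}]^{-1}}\big)$.
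\State $\uQ^{k,t}_{h,i}=\proj_h\big(\ip{\phi_i,\underline\theta^{k,t}_{h,i}}-\beta\|\phi_i\|_{[\Sigma^{k,t}_{h,i}]^{-1}}\big)$.
\State For every $s$, give the loss $1-\oQ^{k,t}_{h,i}(s,\cdot)/H$ to oracle $(i,s)$.
\EndFor
\State $\oV^k_{h,i}(s)=\proj_h\big(\rho+\frac1T\sum_{t,a}\pi^{k,t}_{h,i}(a\mid s)\oQ^{k,t}_{h,i}(s,a)\big)$ for all $i,s$.
\State $\uV^k_{h,i}(s)=\frac1T\sum_{t,a}\pi^{k,t}_{h,i}(a\mid s)\uQ^{k,t}_{h,i}(s,a)$ for all $i,s$, and $\pi^k_h=\frac1T\sum_t\pi^{k,t}_h$.
\EndFor
\State Let $w^k=\max_i\big(\oV^k_{1,i}(s_1)-\uV^k_{1,i}(s_1)\big)$. If $N^k=N$, \textbf{return} the $\pi^l$, $l\le k$, with the smallest $w^l$.
\State Run $\pi^k$ repeatedly. Let $C_{h,i}(n)$ be the sum of $\|\phi_i(s_h,a_{h,i})\|^2_{[\Sigma^{k,1}_{h,i}]^{-1}}$ over the first $n$ runs. Stop at the first $n\ge1$ with $\max_{h,i}C_{h,i}(n)\ge T_{\mathrm{Trig}}$ or $N^k+n=N$, and set $n^k=n$.\label{line:run}
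\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}\label{sec:guarantees}

The policies to be estimated are those that use one oracle iterate at each step:
\begin{equation}\label{eq:pest}
\Pest=\big\{\pi^{k,\tau}:=(\pi_1^{k,\tau_1},\dots,\pi_H^{k,\tau_H})\ :\ k\text{ an episode of the run},\ \tau\in[T]^H\big\}.
\end{equation}
Fix $\epsilon,\delta\in(0,1)$. The inputs are listed in Appendix~\ref{apx:proof}, and they depend on neither $\nu$ nor $\Pest$. The notation $\widetilde O$ hides powers of $\log(mHdT/(\epsilon\delta))$, a factor that also enters the original inputs.

\begin{theorem}\label{thm:cce}
Run Algorithm~\ref{algo} with any oracles satisfying Assumption~\ref{asp:ext}. With probability at least $1-\delta$ it returns a policy, and this policy is an $(\epsilon+4\nu)$-approximate Markov CCE for every $\nu$ such that the game is $\nu$-misspecified with $\Pest$. The number of trajectories used is
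\[
O(mHTK_{\max}N)=\widetilde O\big(m^3H^{10}d^4\log(A_{\max})\,\epsilon^{-4}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:ce}
With oracles satisfying Assumption~\ref{asp:swap}, the same statement holds for Markov CE, with $\widetilde O\big(m^3H^{10}d^4A_{\max}\log(A_{\max})\,\epsilon^{-4}\big)$ trajectories.
\end{theorem}

\subsection{The Policy Estimation Set}\label{sec:diag}

\citet{cui2023} write $\Pest=\{\pi^{k,t}\}_{k,t}$. Besides \eqref{eq:pest}, this could mean the subset $\Pdiag$ on which $\tau_1=\dots=\tau_H$. The original argument does not go through for $\Pdiag$. With $\Delta^{k,t}$ denoting the model error at iterate $t$, its pessimism lemma replaces $\frac1T\sum_t\E_{a\sim\pi^{k,t}}\Delta^{k,t}$ by $\E_{a\sim\pi^k}\frac1T\sum_t\Delta^{k,t}$, although the action depends on $t$. No other argument can repair this.

\begin{proposition}\label{prop:diag}
Fix $\nu\in(0,1]$ and $\delta\in(0,1)$, and use either our inputs or those of \citet{cui2023}. For all sufficiently small $\epsilon$, there are a two-player game and an oracle satisfying Assumption~\ref{asp:ext} with the following properties. In every run, the game is $\nu$-misspecified with $\Pdiag$. With probability at least $1-\delta$, every $\pi^k$ has CCE gap at least $5\nu$.
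\end{proposition}

The proof is in Appendix~\ref{apx:diag}, and the theorems do not depend on it. For tabular, state abstraction and congestion games, \citet{cui2023} verify Definition~\ref{def:miss} for all product policies, or for all that respect the abstraction. Such a class contains \eqref{eq:pest} whenever it contains $\Pdiag$, so these applications are unaffected.

\section{Conclusion}

With a regularizer of order $d$, the guarantee for PReFI follows from scalar concentration, one telescoping sum and one potential. The analysis leaves two questions.
\begin{enumerate}
\item The rate in $\epsilon$. Can $\epsilon^{-2}$ be reached under Definition~\ref{def:miss}, with no dependence on $|\cS|$ and logarithmic dependence on $A_{\max}$?
\item Specific oracles. Proposition~\ref{prop:diag} uses an oracle built for the purpose. Is misspecification with $\Pdiag$ enough when the oracle is Hedge?
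\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:guarantees}}\label{apx:proof}

The inputs of Algorithm~\ref{algo} are:
\begin{itemize}
\item $\lambda=50dL$, \ $\beta=3W\sqrt\lambda$, \ $T_{\mathrm{Trig}}=1$;
\item $K_{\max}=12mHdL+2$, \ $N=\lceil432\,mH^2dL\beta^2\epsilon^{-2}\rceil$;
\item $T$, the least positive integer with $H\rho=H^2\Reg(T)/T\le\epsilon/2$.
\end{itemize}
Here $L$ is the least positive integer with
\begin{equation}\label{eq:L}
2mHK_{\max}(4d^2T+N)\,e^{-L}\le\delta .
\end{equation}
Since $K_{\max}$ and $N$ grow polynomially in $L$, we have $L=O(1+\log(mHdT/(\epsilon\delta)))$. Also $L\ge\log(1+N)$.

Let $K\le K_{\max}$ be the number of episodes that execute Line~\ref{line:run}. Write $\phi_{h,i}=\phi_i(s_h,a_{h,i})$, and define
\[
\Sigma^k_{h,i}=\lambda I+\sum_{l<k}n^l\,\E_{\pi^l}\big[\phi_{h,i}\phi_{h,i}^\top\big],\qquad
u^k_{h,i}=\E_{\pi^k}\|\phi_{h,i}\|^2_{[\Sigma^k_{h,i}]^{-1}},\qquad
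u^k=\sum_{h,i}u^k_{h,i}.
\]
Consider the mixture that follows $\pi^l$ with probability $n^l/N^k$. Let $\bar\pi^k_h(\cdot\mid s)$ be the law of $\ba_h$ given $s_h=s$ under this mixture. By induction on $h$, each pair $(s_h,\ba_h)$ has the same law under the policy $\bar\pi^k$ as under the mixture. For $k=1$ there are no samples, and $\bar\pi^1$ is arbitrary.

\subsection{Concentration}

\begin{lemma}[Concentration]\label{lem:good}
With probability at least $1-\delta$, the following hold for all $k,h,t,i$ that occur in the run.
\begin{enumerate}
\item[(a)] $\frac12\Sigma^k_{h,i}\preceq\Sigma^{k,t}_{h,i}\preceq\frac32\Sigma^k_{h,i}$.
\item[(b)] For every $\tau$ with $\tau_h=t$, and for $(\widehat\theta,V)$ equal to $(\overline\theta^{k,t}_{h,i},\oV^k_{\cdot,i})$ or $(\underline\theta^{k,t}_{h,i},\uV^k_{\cdot,i})$,
\[
\big\|\widehat\theta-\theta_{h,i}^{\bar\pi^k,\pi^{k,\tau}_{-i},V}\big\|_{\Sigma^{k,t}_{h,i}}\le\beta .
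\]
\item[(c)] $n^ku^k_{h,i}\le4$ for $k\le K$, and $n^ku^k\ge1/4$ for $k<K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the history before the samples for $(k,h,t,i)$ are drawn. This fixes $N^k$, $\pi_h^{k,t}$ and $V_{h+1}$. The pairs $x=\phi_i(s,a)$, $y=r+V_{h+1}(s')$ are then i.i.d.\ with $|y|\le H\le W$, and $\Sigma^{k,t}_{h,i}$ has mean $\Sigma^k_{h,i}$. Whenever $\tau_h=t$, we have $\E[y\mid s,a]=Q_{h,i}^{\pi^{k,\tau}_{-i},V}(s,a)$. So the population parameter in (b) minimizes $\E(\ip{x,\theta}-y)^2$ over $\|\theta\|\le W$. Lemma~\ref{lem:reg} gives (a) and (b), with failure probability at most $4d^2e^{-L}$ for each of at most $2mHTK_{\max}$ regressions.

Next condition on the history before Line~\ref{line:run}, and imagine $N$ runs of $\pi^k$ drawn in advance. The increments of $C_{h,i}$ are i.i.d.\ in $[0,1/\lambda]$. Let $q$ be their mean. By Lemma~\ref{lem:bern}, except with probability $2Ne^{-L}$, every $n\le N$ satisfies
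\begin{equation}\label{eq:counter}
|C_{h,i}(n)-nq|\le2\sqrt{nqL/\lambda}+L/\lambda\le nq/2+3L/\lambda\le nq/2+1/8 .
\end{equation}
There are at most $mHK_{\max}$ counters, so by \eqref{eq:L} the total failure probability is at most $\delta$.

It remains to deduce (c). Part (a) gives $q/2\le u^k_{h,i}\le3q/2$. The stopping rule gives $C_{h,i}(n^k)\le1+1/\lambda\le9/8$. By \eqref{eq:counter}, $n^kq\le5/2$, and hence $n^ku^k_{h,i}\le4$. If $k<K$, then $N^{k+1}<N$, so some counter has $C_{h,i}(n^k)\ge1$. For that counter \eqref{eq:counter} gives $n^kq\ge7/12$, and hence $n^ku^k_{h,i}\ge1/4$.
\end{proof}

Let $\cG$ be the event in Lemma~\ref{lem:good}. From here on we fix a run in $\cG$.

\subsection{Proofs for Markov CCE and CE}

\begin{lemma}[Certificate]\label{lem:cert}
On $\cG$, if the game is $\nu$-misspecified with $\Pest$, then every episode $k$ satisfies
\[
\Gap(\pi^k)-2\nu\ \le\ w^k\ \le\ 6\beta\sqrt{Hu^k}+H\rho+2\nu .
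\]
\end{lemma}

\begin{proof}
Fix $k$ and $i$, and omit them from the notation where possible. For a modification $\psi$ of player $i$, let $\E_\psi$ denote expectation over a uniform $\tau\in[T]^H$ and a trajectory of $\psi\diamond\pi^{k,\tau}$. The index $\tau_h$ is independent of the trajectory up to $s_h$. Hence the trajectory has the same law as under $\psi\diamond\pi^k$.

Let $V$ be $\oV$ or $\uV$, both of which lie in $\cV$, and put $f_h=\proj_h\ip{\phi_{h,i},\theta_{h,i}^{\bar\pi^k,\pi^{k,\tau}_{-i},V}}$. Given $\tau$, the other players follow $\pi^{k,\tau}_{-i}$, so $Q_{h,i}^{\pi^{k,\tau}_{-i},V}(s_h,a_{h,i})$ has the same mean as $r_{h,i}+V_{h+1}(s_{h+1})$. Apply Definition~\ref{def:miss} with target policy $\psi\diamond\pi^{k,\tau}$, and average over $\tau$. This gives $|\E_\psi\sum_h(f_h-r_{h,i}-V_{h+1}(s_{h+1}))|\le\nu$. Since $V_{H+1}=0$, the inequality rearranges to
\begin{equation}\label{eq:tele}
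\bigg|V_1(s_1)-V_i^{\psi\diamond\pi^k}-\sum_{h=1}^H\E_\psi\big[V_h(s_h)-f_h\big]\bigg|\le\nu .
\end{equation}

We bound the summands by passing through the algorithm's action values. Write $\overline f_h$ and $\underline f_h$ for the two versions of $f_h$, and set
\[
\overline q_h=\oQ^{k,\tau_h}_{h,i}(s_h,a_{h,i}),\qquad
\underline q_h=\uQ^{k,\tau_h}_{h,i}(s_h,a_{h,i}),\qquad
b_h=3\beta\|\phi_{h,i}\|_{[\Sigma^k_{h,i}]^{-1}} .
\]
By Lemma~\ref{lem:good}(b) and Cauchy--Schwarz, the empirical and population predictions differ by at most the bonus $\beta\|\phi_{h,i}\|_{[\Sigma^{k,\tau_h}_{h,i}]^{-1}}$. By Lemma~\ref{lem:good}(a), twice this bonus is at most $b_h$. As $\proj_h$ is monotone and $1$-Lipschitz,
\begin{equation}\label{eq:qf}
0\le\overline q_h-\overline f_h\le b_h,\qquad -b_h\le\underline q_h-\underline f_h\le0 .
\end{equation}
Given $s_h$, the index $\tau_h$ is uniform. The value updates therefore read
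\[
\oV_h(s_h)=\proj_h\big(\rho+\E_\id[\overline q_h\mid s_h]\big),\qquad \uV_h(s_h)=\E_\id[\underline q_h\mid s_h],
\]
where conditioning on $s_h$ means starting step $h$ from that state. For admissible $\psi$, the regret bound of oracle $(i,s_h)$ says that $\E_\psi[\overline q_h\mid s_h]\le\rho+\E_\id[\overline q_h\mid s_h]$. The left side lies in $[0,H+1-h]$, so it is at most $\oV_h(s_h)$. Thus
\begin{equation}\label{eq:Vq}
\E_\psi[\oV_h(s_h)-\overline q_h]\ge0,\qquad
\E_\id[\oV_h(s_h)-\overline q_h]\le\rho,\qquad
\E_\id[\uV_h(s_h)-\underline q_h]=0 .
\end{equation}

Let $B=\sum_h\E_\id b_h$, so that $B\le3\beta\sqrt{Hu^k}$ by Cauchy--Schwarz. Substituting \eqref{eq:qf} and \eqref{eq:Vq} into \eqref{eq:tele} gives, for every admissible $\psi$,
\begin{align*}
V_i^{\psi\diamond\pi^k}-\nu\ &\le\ \oV_1(s_1)\ \le\ V_i^{\pi^k}+B+H\rho+\nu,\\
V_i^{\pi^k}-B-\nu\ &\le\ \uV_1(s_1)\ \le\ V_i^{\pi^k}+\nu .
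\end{align*}
Subtract, and maximize over $\psi$ and $i$.
\end{proof}

\begin{lemma}[Potential]\label{lem:pot}
On $\cG$, the algorithm returns a policy, and $\min_{k\le K}u^k\le3mHdL/N$.
\end{lemma}

\begin{proof}
Fix $h,i$ and $k\le K$. The matrix $M=[\Sigma^k_{h,i}]^{-1/2}(\Sigma^{k+1}_{h,i}-\Sigma^k_{h,i})[\Sigma^k_{h,i}]^{-1/2}$ is positive semidefinite, with trace $n^ku^k_{h,i}\le4$. Since $x\le3\log(1+x)$ on $[0,4]$ and $1+\tr M\le\det(I+M)$,
\[
n^ku^k_{h,i}\le3\log\frac{\det\Sigma^{k+1}_{h,i}}{\det\Sigma^k_{h,i}} .
\]
We have $\Sigma^1_{h,i}=\lambda I$ and $\Sigma^{K+1}_{h,i}\preceq(\lambda+N)I$. Summing over $k,h,i$ therefore gives
\begin{equation}\label{eq:pot}
\sum_{k\le K}n^ku^k\le3mHd\log(1+N/\lambda)\le3mHdL .
\end{equation}
By Lemma~\ref{lem:good}(c), the left side is at least $(K-1)/4$, so $K<K_{\max}$. Thus episode $K+1$ starts but does not execute Line~\ref{line:run}. This means that it returns a policy and that $\sum_{k\le K}n^k=N$. Now divide \eqref{eq:pot} by $N$.
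\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cce} and~\ref{thm:ce}]
On $\cG$, the output rule and Lemmas~\ref{lem:cert} and~\ref{lem:pot} give
\[
\Gap(\pi^{\mathrm{output}})\le\min_{k\le K}w^k+2\nu\le6\beta H\sqrt{3mdL/N}+H\rho+4\nu\le\epsilon+4\nu .
\]
Every run uses at most $mHTK_{\max}N+N$ trajectories. We have $K_{\max}=O(mHdL)$ and $N=O(mH^4d^3L^2\epsilon^{-2})$. Under Assumption~\ref{asp:ext}, $T=O(H^4\log(A_{\max})\epsilon^{-2})$, and under Assumption~\ref{asp:swap} there is an extra factor $A_{\max}$. Multiplying gives the stated bounds.
\end{proof}

\section{Proof for Section~\ref{sec:diag}}\label{apx:diag}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
\emph{The game.} Let $H=8$ and $A=8\lceil\epsilon^{-3/2}\rceil$. Players 1 and 2 choose actions $a,b\in\mathbb Z_A$, and $c(a)=a\bmod8$ is the class of $a$. The state is the set $F\subseteq\mathbb Z_8$ of classes that player 1 has used so far, initially empty. Player 2 always earns $0$. Player 1 earns $1$, less a penalty $\nu$ if $a=b$ and $c(a)\notin F$. The features are the basis vectors $\phi_1(F,a)=e_{(F,c(a))}$ and $\phi_2(F,b)=e_F$. We call the $d=2^{11}$ pairs $(F,c)$ cells. Both sets of inputs satisfy $\beta\ge3W\sqrt\lambda$ and $dHTK_{\max}e^{-\beta^2/8}\le\delta$. As $\epsilon\to0$, they also satisfy $\sqrt N=o(A)$ and $A=o(T)$.

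\emph{The oracle.} It follows a script: the uniform distribution in round $1$, and the action $t\bmod A$ in round $t\ge2$. After the first loss vector whose entries are not all equal, it switches to a fresh copy of Hedge. Its regret is at most $1$ plus the bound for Hedge, so Assumption~\ref{asp:ext} holds. Player 2 never leaves the script, because $\phi_2$ does not depend on $b$.

\emph{Misspecification.} Player 2's action values depend only on $F$, so they are exactly linear. For player 1, select the fit that equals the $\bar\pi$-average of the action values on each cell, and equals one of these values on each cell of probability zero. Against iterate $1$, the action values are constant on cells, so there is no error. Against iterate $t\ge2$, the error is at most $\nu$ in absolute value, and it vanishes unless $c(a)=c(t)\notin F$. For a fixed $t$, this happens at most once on any trajectory. So the game is $\nu$-misspecified with $\Pdiag$.

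\emph{Player 1 follows the script.} We show that, with probability at least $1-\delta$, every $\oQ^{k,t}_{h,1}$ is identically $H+1-h$. Suppose this holds for all earlier regressions, and consider a cell with $n$ samples in the current one. If $n\le\lambda$, the bonus $\beta/\sqrt{\lambda+n}$ is at least $2W$ and the fit is at least $-W$, so the estimate is clipped to $H+1-h$.

Now let $n>\lambda$. The vector of cell averages is feasible and $\oV^k_{h+1,1}\equiv H-h$. So the fit is $H+1-h-\nu p$, where $p$ is the fraction of samples in the cell that incur a penalty. Earlier policies follow the script, so they give each action probability $(1+o(1))/A$. Given the cells of the samples, the penalties are thus independent, each with probability at most $9/A\le\beta/(4\sqrt n)$. By Hoeffding's inequality, $p\le\beta/(2\sqrt n)\le\beta/\sqrt{\lambda+n}$ except with probability $e^{-\beta^2/8}$, and then the estimate is again clipped. A union bound over the first failing regression and its cells proves the claim.

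\emph{The gap.} On this event every $\pi^k$ is the average of the script. Independently at each step, the players choose the same action with probability at least $1-1/T$, and the class of $a$ is asymptotically uniform. The expected number of penalties therefore tends to $8(1-(7/8)^8)>5.25$. By playing uniformly instead, player 1 incurs at most $8/A$ penalties in expectation. For small $\epsilon$, the gap is thus at least $5\nu$.
\end{proof}

\section{Technical Tools}\label{apx:tools}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $Y_1,\dots,Y_n$ be independent copies of a real variable $Y$ with $|Y|\le R$, where $R>0$, and let $v=n\E Y^2$. With probability at least $1-2e^{-L}$,
\[
\Big|\sum_j(Y_j-\E Y)\Big|\le2\sqrt{vL}+RL .
\]
\end{lemma}

\begin{proof}
Let $1/\eta=R+\sqrt{v/L}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{\pm\eta(Y-\E Y)}\le e^{\eta^2\E Y^2}$. By Markov's inequality, each of $\pm\sum_j(Y_j-\E Y)$ exceeds $\eta v+L/\eta$ with probability at most $e^{-L}$. Finally, $\eta v+L/\eta\le2\sqrt{vL}+RL$.
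\end{proof}

\begin{lemma}[Covariance and regression]\label{lem:reg}
Let $(x_j,y_j)_{j\le n}$, $n\ge0$, be independent copies of $(x,y)$, where $x$ has dimension at most $d$, $\|x\|\le1$ and $|y|\le W$. Let $\lambda=50dL$, $\widehat\Sigma=\lambda I+\sum_jx_jx_j^\top$ and $\Sigma=\E\widehat\Sigma$. With probability at least $1-4d^2e^{-L}$,
\[
\tfrac12\Sigma\preceq\widehat\Sigma\preceq\tfrac32\Sigma\qquad\text{and}\qquad\|\widehat\theta-\theta^*\|_{\widehat\Sigma}\le3W\sqrt\lambda
\]
for all minimizers $\widehat\theta$ of $\sum_j(\ip{x_j,\theta}-y_j)^2$ and $\theta^*$ of $\E(\ip{x,\theta}-y)^2$ over $\|\theta\|\le W$.
\end{lemma}

\begin{proof}
Let $z=(x,y/W)$ and $z_j=(x_j,y_j/W)$, and consider the matrix
\[
D=\Sigma^{-1/2}\sum_j\big(x_jz_j^\top-\E[xz^\top]\big).
\]
The matrix $\Sigma^{-1/2}xz^\top$ has at most $2d^2$ entries, each at most $\lambda^{-1/2}$ in absolute value, and
\[
n\E\|\Sigma^{-1/2}xz^\top\|_F^2\le2n\E\|x\|_{\Sigma^{-1}}^2=2\tr\big(\Sigma^{-1}(\Sigma-\lambda I)\big)\le2d .
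\]
Apply Lemma~\ref{lem:bern} to each entry, and use the triangle inequality for $\|\cdot\|_F$. With probability at least $1-4d^2e^{-L}$,
\[
\|D\|_F\le2\sqrt{2dL}+\sqrt2\,dL/\sqrt\lambda\le\sqrt\lambda/2 .
\]
Both conclusions follow from this bound.

Deleting the last column of $D$ leaves $\Sigma^{-1/2}(\widehat\Sigma-\Sigma)$. Since $\Sigma\succeq\lambda I$, the matrix $\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}$ has operator norm at most $1/2$. This is the first conclusion.

For the second, let $\Delta=\widehat\theta-\theta^*$ and $\omega=(-\theta^*,W)$. Then $\ip{z,\omega}=y-\ip{x,\theta^*}$ and $\|\omega\|\le\sqrt2W$. First-order optimality of $\widehat\theta$ in the direction $-\Delta$, and of $\theta^*$ in the direction $\Delta$, gives
\[
\sum_j\ip{x_j,\Delta}^2\le\sum_j\ip{x_j,\Delta}\ip{z_j,\omega},\qquad 0\le-n\E\big[\ip{x,\Delta}\ip{z,\omega}\big].
\]
Add these two inequalities. Using $\|\Delta\|\le2W$ and $\|\Delta\|_\Sigma\le\sqrt2\|\Delta\|_{\widehat\Sigma}$, we obtain
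\[
\|\Delta\|_{\widehat\Sigma}^2\le\lambda\|\Delta\|^2+\Delta^\top\Sigma^{1/2}D\omega\le4W^2\lambda+W\sqrt\lambda\,\|\Delta\|_{\widehat\Sigma}.
\]
Solving this quadratic inequality gives $\|\Delta\|_{\widehat\Sigma}\le3W\sqrt\lambda$.
\end{proof}

\end{document}
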